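\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\codim}{codim}
\begin{document}

\title{The codimension of eigenvalue degeneracy\\ in sparse matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a count of von Neumann and Wigner, a $k$-fold eigenvalue has codimension $w_k=k-1+\beta k(k-1)/2$ among real symmetric ($\beta=1$) or hermitian ($\beta=2$) matrices. We ask what becomes of this count when the off-diagonal entries are confined to the edges of a graph. For a $\kappa$-connected graph and a free diagonal, the codimension is at least $\min(w_k,k-1+\kappa)$, and this bound is sharp for all $k$ and $\kappa$. For the random graph $G(N,p)$ with $\log N-O(1)\le Np\le N^{1/10}$ and a free diagonal, it equals $k-1+\beta\sum_{i<k}\min(d_i,k-i)$ for all $k\le N^{1/10}$ with high probability, where $d_1\le d_2\le\cdots$ are the degrees. If in addition each diagonal entry is kept only with probability $q$, where $Nq\to\infty$, then for fixed $k$, with high probability, the classical count is correct exactly when $d_1\ge k-1$.
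\end{abstract}

\medskip
Keywords: \par
eigenvalue degeneracy; non-crossing rule; sparse matrices; connectivity; random graphs.

\section{Introduction}

The rarity of a multiple eigenvalue is measured by a codimension, that is, by the number of real parameters which must be tuned to produce it. Throughout the paper, $\beta=1$ refers to real symmetric matrices and $\beta=2$ to hermitian matrices. For full matrices the codimension was found by von Neumann and Wigner \cite{NW}.

\begin{proposition}\label{nw}
Let $2\le k\le N$. Among self-adjoint $N\times N$ matrices, those with an eigenvalue of multiplicity at least $k$ form a set of codimension
\[
w_k=k-1+\beta\binom k2 .
\]
\end{proposition}

Shimura \cite{S} starts from the case $k=2$ and turns to sparse random matrices. In the symmetric model of that paper, each off-diagonal entry is kept with probability $p$ and each diagonal entry with probability $q$. The kept entries receive independent continuous values, and the others are zero. If $Np=\log N+c+o(1)$ and $q\to q_\infty$, the probability of a simple spectrum tends to
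\begin{equation}\label{shimura}
(1+\mu)e^{-\mu},\qquad \mu=(1-q_\infty)e^{-c}
\end{equation}
\cite[Theorem 5.5]{S}. Earlier results on simple spectra, which allow discrete entries, are due to Tao and Vu \cite{TV} and Luh and Vu \cite{LV}.

Once the positions of the kept entries are fixed, the matrix lies in a coordinate subspace. The result (\ref{shimura}) decides whether the degenerate matrices have positive codimension in this subspace. In this paper we ask what that codimension is, for every multiplicity $k$. Proposition \ref{nw} gives no answer, because a coordinate subspace is far from general position.

The closest earlier work concerns ideals of minors of complex symmetric matrices with a free diagonal and prescribed off-diagonal zeros. Deng and Kretschmer \cite{DK} found the minimal free resolution for minors of order $N-1$. It determines the codimension for nullity two, which is the classical one exactly when the graph of allowed entries is connected. For nullity $k$, Conca and Welker \cite{CW} proved that the codimension is classical when $N-k$ is at least the positive matching decomposition number of the complementary graph. Patterns without symmetry were treated by Giusti and Merle \cite{GM}. Over the reals, Lov\'asz, Saks and Schrijver \cite{LSS} constructed matrices of nullity $k$ in general position on every $k$-connected graph; see also Hogben and Shader \cite{HS}. The classical count is locally correct at any matrix with the strong Arnold property of Colin de Verdi\`ere \cite{CdV}. Our task is to bound the size of the set where this property fails.

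The paper is arranged as follows. In \S 2 we define the codimension $\gamma_k(G)$ of a $k$-fold eigenvalue for matrices with a free diagonal supported on a graph $G$. We check that $\gamma_k(G)\le w_k$, and we show how the boundary of the support of an eigenvector imposes further conditions on the matrix.

In \S 3 we prove that every $\kappa$-connected graph satisfies
\[
\gamma_k(G)\ge\min(w_k,\ k-1+\kappa),
\]
with equality for suitable complete bipartite graphs. Thus the least connectivity which guarantees the count of von Neumann and Wigner is exactly $\beta\binom k2$. We also compute $\gamma_2(G)$ for every graph.

In \S 4 we take $G=G(N,p)$ with $\log N-O(1)\le Np\le N^{1/10}$, which corresponds to $q=1$. With high probability,
\[
\gamma_k(G)=k-1+\beta\sum_{i=1}^{k-1}\min(d_i,\,k-i)\qquad(2\le k\le N^{1/10}),
\]
where $d_1\le d_2\le\cdots$ are the degrees. So on these random graphs the classical count survives up to multiplicity $d_1+1$ and no further.

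In \S 5 we allow any $q$ with $Nq\to\infty$, in the same range of $p$. For fixed $k$, the classical count is again equivalent to $d_1\ge k-1$ with high probability. In particular, if $Np=\log N+(k-2)\log\log N+c+o(1)$, it holds with limiting probability $\exp(-e^{-c}/(k-2)!)$.

\section{Codimension of degeneracy for a prescribed pattern}

Put $\F=\mathbb R$ if $\beta=1$ and $\F=\mathbb C$ if $\beta=2$. For an $r$-dimensional subspace $E\subset\F^N$, let $\cH(E)$ be the real space of self-adjoint matrices with range in $E$. It is spanned by the matrices $xy^*+yx^*$ with $x,y\in E$, and its dimension is
\[
h_r=r+\beta\binom r2 .
\]
We put $w_k=h_k-1$ for all $k\ge1$.

Let $G$ be a simple graph on $V=\{1,\dots,N\}$ with $e(G)$ edges and degrees $d(u)$. For $U\subset V$, let $\partial U$ be the set of vertices outside $U$ with a neighbour in $U$, and let $\omega(U)$ be the number of components of $G[U]$.

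\begin{definition}
For $L\subset V$, let $\cS(G,L)$ be the real space of self-adjoint matrices $M$ such that $M_{uv}=0$ for distinct non-adjacent $u,v$, and $M_{uu}=0$ for $u\notin L$. Let $\gamma_k(G,L)$ be the codimension in $\cS(G,L)$ of the set of matrices with an eigenvalue of multiplicity at least $k$. Let $Z_k(G,L)$ be the set of matrices in $\cS(G,L)$ of nullity at least $k$. We omit $L$ from the notation when $L=V$.
\end{definition}

All sets and maps below are semi-algebraic. We use the usual dimension inequalities for fibres, and the fact that a semi-algebraic set is a finite disjoint union of smooth semi-algebraic manifolds \cite{BCR}. When $L=V$, the map $(M,\lambda)\mapsto M+\lambda I$ from $Z_k(G)\times\mathbb R$ onto the degenerate matrices has finite fibres. Hence
\begin{equation}\label{shift}
\gamma_k(G)=\codim Z_k(G)-1 .
\end{equation}

The following upper bound uses the sequential construction of \cite{LSS}.

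\begin{proposition}\label{upper}
Let $1\le k\le N$ and $J\subset V$ with $|J|\le k$. Then
\[
\codim Z_k(G)\le\sum_{u\in J}(1+\beta d(u))+h_{k-|J|}.
\]
In particular $\gamma_k(G)\le w_k$.
\end{proposition}

\begin{proof}
First let $J=\emptyset$ and put $n=N-k$. Choose $f_1,\dots,f_N\in\F^n$ in turn, with $f_v$ orthogonal to $f_u$ for every earlier non-neighbour $u$ of $v$. Each non-edge imposes at most $\beta$ real linear conditions, so these tuples form a set of dimension at least $\beta(Nn-\binom N2+e(G))$. Their Gram matrices lie in $Z_k(G)$. The tuples with a given Gram matrix form an orbit of the orthogonal or unitary group, which has dimension $\beta n^2-h_n$. Using $h_N=h_n+h_k+\beta nk$, we get
\[
\dim Z_k(G)\ge\beta nk+h_n-\beta\binom N2+\beta e(G)=\dim\cS(G)-h_k .
\]
For general $J$, set the rows and columns in $J$ equal to zero and apply this to $G-J$.
\end{proof}

For lower bounds we keep track of the supports of all kernel vectors.

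\begin{definition}
For $M\in\cS(G,L)$ and $U\subset V$, let $K_U(M)$ be the space of kernel vectors which vanish outside $U$. We fix a partition of $\cS(G,L)$ into finitely many smooth semi-algebraic manifolds, on each of which all the numbers $\dim K_U(M)$ are constant. These manifolds are called \emph{strata}.
\end{definition}

Thus $\codim Z_k(G,L)$ is the least codimension of a stratum of nullity at least $k$. We use the inner product $\operatorname{tr}(XY)$ and write $\pi$ for the orthogonal projection onto $\cS(G,L)$, which erases the forbidden entries.

\begin{lemma}\label{normal}
Let $M$ be a point of a stratum, let $K=\ker M$, and let $\mathcal N\subset\cS(G,L)$ be the normal space of the stratum at $M$.

\noindent(1) $\pi(\cH(K))\subset\mathcal N$.

\noindent(2) Let $U$ be the support of a non-zero $x\in K$, and put $j=\dim K_U$. Then $\omega(U)\le|\partial U|+j$. The matrices in $\mathcal N$ which vanish on $(V\setminus U)\times(V\setminus U)$ form a space of dimension at least
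\begin{equation}\label{countL}
\beta\bigl(|\partial U|+j-\omega(U)\bigr).
\end{equation}
If $L=V$, its dimension is at least
\begin{equation}\label{count}
\beta(|\partial U|+j)-(\beta-1)\,\omega(U).
\end{equation}
\end{lemma}

\begin{proof}
For any $U\subset V$, let $Y_U$ be the space of $y\in\F^N$ such that $My$ vanishes on $U$. We claim that
\begin{equation}\label{conormal}
\pi(xy^*+yx^*)\in\mathcal N\qquad(x\in K_U,\ y\in Y_U).
\end{equation}
Let $M(t)$ be a smooth curve in the stratum with $M(0)=M$. As $\dim K_U(M(t))$ is constant, $x$ extends to a smooth curve $x(t)\in K_U(M(t))$. Differentiation at $t=0$ gives $M'x+Mx'=0$. Since $x'$ vanishes outside $U$, we have $y^*Mx'=(My)^*x'=0$. Therefore $y^*M'x=0$, which proves (\ref{conormal}). Taking $U=V$ gives (1).

Now let $x$ and $U$ be as in (2). The restrictions of $x$ to the components of $G[U]$ span a space of dimension $\omega(U)$. The matrix $M$ maps this space to vectors supported on $\partial U$, with kernel inside $K_U$. Hence $\omega(U)\le|\partial U|+j$.

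The space $Y_U$ is the orthogonal complement of the columns of $M$ indexed by $U$, so its real dimension is $\beta(N-|U|+j)$. Suppose that $\pi(xy^*+yx^*)=0$. Then $x_u\bar y_v+y_u\bar x_v=0$ for every edge $uv$. Consequently $y$ vanishes on $\partial U$, and on each component of $G[U]$ it is determined by its value at one vertex. So the real linear map $y\mapsto\pi(xy^*+yx^*)$ has a kernel of dimension at most
\[
\beta(N-|U|-|\partial U|)+\beta\,\omega(U).
\]
Its values vanish on $(V\setminus U)\times(V\setminus U)$, and (\ref{countL}) follows from (\ref{conormal}). If $L=V$, we also have $\operatorname{Re}(x_u\bar y_u)=0$. This removes one dimension from each component and gives (\ref{count}).
\end{proof}

\section{Eigenvalue degeneracy and connectivity of graphs}

In this section and the next, $L=V$.

\subsection{A sharp bound in terms of connectivity}

\begin{theorem}\label{conn}
Let $G$ be a $\kappa$-connected graph, where $\kappa\ge0$, and let $2\le k\le N$. Then
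\[
\min(w_k,\ k-1+\kappa)\le\gamma_k(G)\le w_k .
\]
In particular $\gamma_k(G)=w_k$ whenever $\kappa\ge\beta\binom k2$.
\end{theorem}

\begin{proof}
Take a stratum of nullity $r\ge k$ and codimension $\nu$, and a point $M$ of it with kernel $K$. By (\ref{shift}) and Proposition \ref{upper}, it suffices to show that $\nu\ge\min(h_k,k+\kappa)$.

If $\pi$ is injective on $\cH(K)$, which is the strong Arnold property, then Lemma \ref{normal}(1) gives $\nu\ge h_r\ge h_k$.

Otherwise, some non-zero $X\in\cH(K)$ vanishes on the diagonal and on all edges. Let $x=Xe_v$ be a non-zero column and let $U$ be its support. Then $x\in K$, and $x$ vanishes at $v$ and at all neighbours of $v$. So $v\notin U\cup\partial U$. The set $\partial U$ thus separates $v$ from $U$, and $|\partial U|\ge\kappa$.

Put $j=\dim K_U$. The restriction of $K$ to $V\setminus U$ has dimension $r-j$. Hence there are $z_1,\dots,z_{r-j}\in K$ and $b_1,\dots,b_{r-j}\in V\setminus U$ with $z_i(b_\ell)=\delta_{i\ell}$. The diagonal entries at the $b_\ell$ show that the normal vectors $\pi(z_iz_i^*)$ are independent modulo the space in Lemma \ref{normal}(2). Adding $r-j$ to (\ref{count}), we find
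\begin{equation}\label{key}
\nu\ge r+|\partial U|+(\beta-1)\bigl(|\partial U|+j-\omega(U)\bigr).
\end{equation}
The last term is non-negative, so $\nu\ge k+\kappa$.
\end{proof}

\begin{example}
Let $G$ be the complete bipartite graph $K_{\kappa,n}$ with $n\ge\kappa+k$. It is $\kappa$-connected. Set $\kappa+k$ diagonal entries on the larger side equal to zero. The corresponding columns then lie in a space of dimension $\kappa$, so the nullity is at least $k$. Hence $\codim Z_k(G)\le\kappa+k$ and
\[
\gamma_k(K_{\kappa,n})=\min(w_k,\ k-1+\kappa).
\]
The lower bound of Theorem \ref{conn} is therefore attained for all $k$, $\kappa$ and $N\ge2\kappa+k$. In particular, connectivity $\beta\binom k2-1$ does not guarantee the classical count.
\end{example}

For double eigenvalues, (\ref{key}) gives a complete classification. The case $\beta=1$ is the real counterpart of \cite{DK}.

\begin{corollary}
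If $G$ is disconnected, then $\gamma_2(G)=1$. Let $G$ be connected with $N\ge2$. For $\beta=1$ we have $\gamma_2(G)=2$. For $\beta=2$ we have $\gamma_2(G)=2$ if the removal of some vertex leaves at least three components, and $\gamma_2(G)=3$ otherwise.
\end{corollary}

\begin{proof}
By Proposition \ref{upper}, making a principal block singular costs codimension at most one. If $G$ is disconnected, two singular blocks give $\codim Z_2(G)\le2$. Theorem \ref{conn} now settles all cases except that of connected $G$ with $\beta=2$, where it gives $\gamma_2(G)\in\{2,3\}$.

If $G-v$ has at least three components, make three of the corresponding blocks singular. Their null vectors span a three-dimensional space which $M$ maps into $\F e_v$. So the nullity is at least two, and $\codim Z_2(G)\le3$.

Conversely, suppose that a stratum of nullity at least two has codimension $3<h_2$. Then (\ref{key}) applies, and it forces $|\partial U|=1$ and $\omega(U)=1+j\ge2$. Removing $\partial U$ leaves the components of $G[U]$ and another component containing $v$.
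\end{proof}

\begin{remark}
The proofs of Lemma \ref{normal} and of the lower bound in Theorem \ref{conn} also apply to complex symmetric matrices, with $\beta=1$, transposes in place of adjoints, and complex strata and dimensions. Thus, for the generic symmetric matrix supported on a $\kappa$-connected graph, the ideal of minors of order $N-k+1$ has height at least $\min(\binom{k+1}2,k+\kappa)$ over $\mathbb C$.
\end{remark}

\subsection{Graphs with a large clique minor}

Theorem \ref{conn} gives the classical count only for $k$ up to the order of $\sqrt\kappa$. To go further we show that a large clique minor confines the failure of the strong Arnold property to one side of a small separation.

A \emph{separation} of a graph is a pair $(A,B)$ of sets covering its vertices, with no edge between $A\setminus B$ and $B\setminus A$. Its \emph{order} is $|A\cap B|$. A \emph{clique model} is a family of disjoint, non-empty, connected and pairwise adjacent vertex sets, called branch sets. It is \emph{rooted at} $T$ if it has $|T|$ branch sets, each containing exactly one vertex of $T$.

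The next lemma is a variant of a result of Robertson and Seymour \cite[\S 5]{RS}. We include their argument in the form that we need.

\begin{lemma}\label{root}
Let $Q_1,\dots,Q_m$ be a clique model in $G$, where $m\ge1$, and let $W\subset V$ satisfy $|W|\le m/2$. There is a separation $(A,B)$ of order at most $|W|$ such that $W\subset A$, the set $B$ meets every $Q_i$, and $G[B]$ has a clique model rooted at $A\cap B$.
\end{lemma}

\begin{proof}
Consider more generally a graph $H$, a set $T$ of $z\le m/2$ vertices, and disjoint non-empty vertex sets $Q_1,\dots,Q_m$. A \emph{$T$-cut} is a separation $(A,B)$ such that $T\subset A$ and $A$ misses some $Q_i$. We use three conditions.

\smallskip
\noindent(i) Each $Q_i$ is connected, or all its components meet $T$.

\noindent(ii) Any two of the $Q_i$ are adjacent, or both meet $T$.

\noindent(iii) Every $T$-cut has order at least $z$.
\smallskip

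Assume (i) and (ii), and let $(A,B)$ be a $T$-cut of minimum order. Any $Q_i$ which misses $A$ is connected and adjacent to all the others, so every $Q_\ell$ meets $B$. If $Q_\ell$ meets $A$, then every component of $Q_\ell\cap B$ meets $A\cap B$. Moreover, an $(A\cap B)$-cut $(A',B')$ of $H[B]$ gives a $T$-cut $(A\cup A',B')$ of the same order. Hence
\begin{equation}\label{inherit}
H[B],\ A\cap B\text{ and the sets }Q_\ell\cap B\text{ satisfy (i)--(iii).}
\end{equation}
In the situation of the lemma, $(W,V)$ is a $W$-cut of order $|W|$. By (\ref{inherit}), it is therefore enough to prove that (i)--(iii) imply the existence of a clique model rooted at $T$.

We use induction on the number of vertices plus edges. Deleting an edge inside $T$ preserves (i)--(iii), so we assume that there is none. Suppose that some $T$-cut $(A,B)$ of order $z$ has $B\ne V(H)$. By (\ref{inherit}) and induction, $H[B]$ has a clique model rooted at $A\cap B$. By (iii) and Menger's theorem, $H[A]$ contains $z$ disjoint paths from $T$ to $A\cap B$. Adding them to the branch sets gives the required model.

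We may thus assume that every $T$-cut of order $z$ has $A=T$. Suppose that some edge does not join two different $Q_i$. Contract it, placing the new vertex in $T$ or in $Q_i$ whenever one of its ends was there. This preserves (i) and (ii). It also preserves (iii), since a $T$-cut of order less than $z$ would lift to one of order $z$ with both ends of the edge in $A=T$. Induction gives a rooted model, which lifts to $H$.

In the remaining case every edge joins two different $Q_i$. By (i), each $Q_i$ is a subset of $T$ or a single vertex outside $T$. By (ii), these single vertices form a clique of size at least $m-z\ge z$, and this clique contains $\partial T$. If $T'\subset T$ had $|\partial T'|<|T'|$, then $(T\cup\partial T',V(H)\setminus T')$ would violate (iii). So Hall's theorem matches $T$ into the clique, and the matching edges form the model.
\end{proof}

\begin{lemma}\label{good}
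Let $H$ be a graph on a vertex set $B$ with a clique model rooted at $T$. Call $M\in\cS(H)$ \emph{good} if $X=0$ is the only self-adjoint matrix which vanishes on the diagonal and the edges of $H$, and for which the rows of $MX$ indexed by $B\setminus T$ vanish. This property depends only on the rows of $M$ indexed by $B\setminus T$, and it holds for an open dense set of their values.
\end{lemma}

\begin{proof}
The property is the injectivity of a linear map whose coefficients are polynomial in those rows. So it suffices to find one good matrix. Let $M$ be the direct sum of the graph Laplacians of the branch sets and of the identity on the other vertices.

For $X$ as in the statement, each column vanishes outside the branch sets, and is harmonic on each branch set except possibly at its root. By the maximum principle it is constant on each branch set. As $X$ is self-adjoint, it is constant on $Q\times Q'$ for any two branch sets $Q,Q'$, and zero elsewhere. Each such block contains a diagonal position or an edge. Hence $X=0$.
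\end{proof}

\begin{proposition}\label{local}
Suppose that $G$ has a clique model with $m\ge1$ branch sets, and consider a stratum of nullity $r$ and codimension $\nu\le m/4$. Then there are a point $M$ of the stratum, a separation $(A,B)$ of order at most $2\nu$ with $B$ meeting every branch set, and a set $U\subset A\setminus B$, such that $j=\dim K_U(M)$ satisfies
\begin{equation}\label{split}
\nu\ge\beta(|\partial U|+j)-(\beta-1)\,\omega(U)+h_{r-j}.
\end{equation}
\end{proposition}

\begin{proof}
Use the real and imaginary parts of the entries as coordinates. Near any of its points, the stratum is the graph of a smooth map expressing $\nu$ coordinates through the others. The entries containing these $\nu$ coordinates involve a set $W$ of at most $2\nu$ vertices. Take $(A,B)$ from Lemma \ref{root}. Since $W\subset A$, the rows indexed by $B\setminus A$ range over an open set as $M$ moves in this piece of the stratum. By Lemma \ref{good}, we can choose $M$ in the stratum so that its $B\times B$ block is good.

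Let $K=\ker M$ and $j=\dim K_{V\setminus B}$. Let $U$ be the support of a generic vector of $K_{V\setminus B}$, so that $K_U=K_{V\setminus B}$. The restriction $K|_B$ has dimension $r-j$, and the $B\times B$ blocks of the matrices in $\cH(K)$ fill $\cH(K|_B)$. The rows of $M$ indexed by $B\setminus A$ are supported on $B$, so they annihilate $K|_B$. By goodness, the $B\times B$ blocks of the normal vectors in $\pi(\cH(K))$ therefore form a space of dimension $h_{r-j}$.

If $j=0$, then $U=\emptyset$ and this proves (\ref{split}). If $j>0$, the normal vectors counted in (\ref{count}) vanish on $B\times B$, so the two dimensions add.
\end{proof}

\section{Codimension of degeneracy for sparse random matrices}

From now on $G=G(N,p)$, and for some constant $C$ we assume that
\begin{equation}\label{range}
\log N-C\le Np\le N^{1/10}.
\end{equation}
``With high probability'' means with probability tending to one as $N\to\infty$.

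\subsection{Expansion of the random graph}

Let $\xi$ be binomial with parameters $N-1$ and $p$, and let $\theta$ be the least integer with $\PP(\xi\le\theta)\ge2N^{-9/10}$. For fixed $a$ we have $\PP(\xi\le a)\le N^{-1+o(1)}$, so $\theta\to\infty$. By the central limit theorem, $\theta\le Np-1$ for large $N$. We call a vertex \emph{light} if its degree is at most $\theta+20$, and \emph{heavy} otherwise. We write $\Gamma[U]=U\cup\partial U$ and $\Gamma[u]=\Gamma[\{u\}]$.

\begin{lemma}\label{random}
Under (\ref{range}), the following hold with high probability.

\noindent(a) There is a clique model with at least $N^{1/3}$ branch sets.

\noindent(b) Any two disjoint sets of at least $N/100$ vertices are adjacent.

\noindent(c) If $N^{2/3}<|U|\le N/100$, then $|\partial U|\ge\frac32|U|$.

\noindent(d) At least $N^{1/10}$ vertices have degree at most $\theta$.

\noindent(e) The sets $\Gamma[v]$ with $v$ light are pairwise disjoint. For heavy $u$, the set $\Gamma[u]$ contains at most $7$ vertices of their union.

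\noindent(f) If $|U|\le N^{2/3}$, then $|\partial U|\ge\sum_{u\in U}\min(d(u),\theta)$.
\end{lemma}

\begin{proof}
Fountoulakis, K\"uhn and Osthus \cite{FKO} proved that for fixed $\lambda>1$ the largest clique minor of $G(N,\lambda/N)$ has order $\Theta(\sqrt N)$ with high probability. This gives (a) by monotonicity. Property (b) fails with probability at most $4^N(1-p)^{N^2/10^4}$. The probability that (c) fails for some set of size $a$ is at most
\[
(eN/a)^{5a/2}e^{-pa(N-5a/2)}\le N^{(5/6-39/40+o(1))a},
\]
and the sum over $a$ tends to zero.

The number of vertices of degree at most $\theta$ has mean $\eta\ge2N^{1/10}$. Conditioning on the edge between two vertices shows that the covariance of their indicators is at most $\frac p{1-p}\PP(\xi\le\theta)^2$. So the variance is at most $\eta+2p\eta^2$, and Chebyshev's inequality gives (d).

Next, $\PP(\xi=a+1)/\PP(\xi=a)\le2Np/(a+1)$. If $Np>\log^2N$, Chernoff's bound gives $\theta>Np/2$. So in all cases this ratio is at most $2\log^2N$ for $a\ge\theta-1$. By the minimality of $\theta$,
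\[
\PP(\xi\le\theta+20)\le N^{-9/10+o(1)}.
\]
Removing at most four trials from $\xi$ increases this probability by a factor of at most $(1-p)^{-4}$. Hence the expected number of paths of length one to four with two light ends is at most $4N(Np)^4N^{-9/5+o(1)}=o(1)$. Thus, with high probability, distinct light vertices are at distance at least five.

For $a\le4N^{2/3}$, the expected number of $a$-sets spanning at least $3a/2$ edges is at most
\[
(eN/a)^a(ap)^{3a/2}\le(2eN^{-1/60})^a .
\]
So with high probability there is no such set. In particular, two vertices have at most five common neighbours, and $|\Gamma[u]\cap\Gamma[v]|\le7$ for $u\ne v$. Together with the distance bound, this proves (e).

For (f), split $U$ into its light part $U_1$ and its heavy part $U_2$, and put $n=|U_2|$. If $n=0$, then (e) suffices. Otherwise let $W$ be the set of vertices outside $U_2$ with at least two neighbours in $U_2$. Then $|W|<3n$, since otherwise some $4n$ vertices would span at least $6n$ edges. So $U_2\cup W$ spans fewer than $6n$ edges, and $|\partial U_2|\ge\sum_{u\in U_2}d(u)-12n$. By (e),
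\[
|\Gamma[U]|\ge|\Gamma[U_1]|+|\Gamma[U_2]|-7n\ge|U|+\sum_{u\in U_1}d(u)+\sum_{u\in U_2}(d(u)-19),
\]
which gives (f).
\end{proof}

\subsection{The exact codimension}

\begin{theorem}\label{main}
Assume (\ref{range}), and let $d_1\le\dots\le d_N$ be the degrees of $G$. With high probability,
\begin{equation}\label{formula}
\gamma_k(G)=k-1+\beta\sum_{i=1}^{k-1}\min(d_i,\,k-i)\qquad\text{for all }2\le k\le N^{1/10},
\end{equation}
and for all $2\le k\le N$ we have $\gamma_k(G)=w_k$ if and only if $k\le d_1+1$.
\end{theorem}

\begin{proof}
The indices $i$ with $d_i<k-i$ form an initial segment. Let $J$ be the set of the corresponding vertices. Proposition \ref{upper} and (\ref{shift}) show that $\gamma_k(G)$ is at most the right side of (\ref{formula}), for every graph and every $k$.

For the lower bound, assume the conclusions of Lemma \ref{random} and let $N$ be large. Take a stratum of least codimension $\nu$ in $Z_k(G)$, and let $r\ge k$ be its nullity. Since $\nu\le h_k\le N^{1/5}$, Proposition \ref{local} applies with the model from (a). It yields $M$, $(A,B)$, $U$ and $j$.

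We first show that $U$ is small. By (b), one of the sets $A\setminus B$ and $B\setminus A$, say $R$, has fewer than $N/100$ vertices. As $|\partial R|\le2\nu$, property (c) gives $|R|\le N^{2/3}$. Then (f) shows that $R$ has at most $2\nu$ non-isolated vertices. But $B\setminus A$ meets at least $N^{1/3}-2\nu>2\nu$ branch sets, and no vertex of a branch set is isolated. Hence $R=A\setminus B$, and $|U|\le N^{2/3}$.

List the vertices of $U$ as $u_1,\dots,u_n$ in order of increasing degree, so that $n\ge j$ and $d(u_i)\ge d_i$. Recall that $U$ is the support of a kernel vector. So if $u\in U$ is isolated in $G$, then $M_{uu}=0$ and $e_u\in K_U$. Therefore $d(u_i)\ge1$ for $i>j$, and (f) gives
\[
|\partial U|+j\ge\sum_{i\le j}\min(d_i,\theta)+n .
\]
Inserting this and $\omega(U)\le n$ into (\ref{split}), we obtain
\[
\nu\ge\beta\sum_{i\le j}\min(d_i,\theta)+n+h_{r-j}\ge r+\beta\sum_{i\le j}\min(d_i,\theta)+\beta\sum_{j<i\le r}(r-i).
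\]
By (d), $d_i\le\theta$ for $i\le k$. So for each $i\le k$, the term with index $i$ in the last two sums is at least $\min(d_i,k-i)$. With $r\ge k$ and (\ref{shift}), this proves (\ref{formula}).

Finally, $d_1+1\le\theta+1\le N^{1/10}$, so (\ref{formula}) gives $\gamma_k(G)=w_k$ for $k\le d_1+1$. For $k>d_1+1$, the upper bound gives $\gamma_k(G)<w_k$.
\end{proof}

We recall a classical fact about degrees \cite[Chapter 3]{B}. Fix an integer $\ell\ge0$ and let
\begin{equation}\label{window}
Np=\log N+\ell\log\log N+c+o(1).
\end{equation}
Then $d_1\ge\ell$ with high probability. The number of vertices of degree $\ell$ converges in distribution to a Poisson variable $X$ of mean $e^{-c}/\ell!$, and the number of vertices of degree $\ell+1$ tends to infinity in probability. Substitution into (\ref{formula}) gives the limit law.

\begin{corollary}
Under (\ref{window}), for fixed $k\ge2$, the codimension $\gamma_k(G)$ converges in distribution to
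\[
k-1+\beta\sum_{i=1}^{k-1}\min(\ell,i)+\beta\max(k-1-\ell-X,\,0).
\]
\end{corollary}

\section{Sparse random matrices with missing diagonal entries}

We now let $L$ contain each vertex with probability $q$, independently of the other vertices and of $G$. For $\beta=1$, the pair $(G,L)$ is the random pattern of \cite[\S 5]{S}. Non-zero eigenvalues reduce to the case of a free diagonal by scaling, while the origin needs a separate argument.

\begin{proposition}\label{nonzero}
For any graph $G$, any $L$ and $1\le k\le N$, the matrices in $\cS(G,L)$ with a non-zero eigenvalue of multiplicity at least $k$ form a set of codimension at least $\gamma_k(G)$. If $G$ has $k$ vertices of degree at least $k$, this codimension is at most $w_k$.
\end{proposition}

\begin{proof}
Put $n_0=|V\setminus L|=\dim\cS(G)-\dim\cS(G,L)$. Let $\Theta$ range over the positive diagonal matrices which equal $1$ on $L$. Let $E$ be the set of pairs $(M,\lambda)$ such that $M\in\cS(G,L)$ and $\lambda\ne0$ has multiplicity at least $k$. The map
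\[
(M,\lambda,\Theta)\mapsto\Theta(M-\lambda I)\Theta\in Z_k(G)
\]
has fibres of dimension at most one, because its value and $\lambda$ determine $\Theta$ and $M$. Hence $\dim E+n_0\le\dim Z_k(G)+1$, which gives the first claim.

For the second, put $k$ vertices of degree at least $k$ last in the proof of Proposition \ref{upper}. Every vertex then has fewer than $N-k$ earlier non-neighbours, so we may require all $f_v\ne0$ without changing the dimension count. Thus the positive semidefinite matrices $P\in Z_k(G)$ with positive diagonal have codimension at most $h_k$. For such $P$ and $s>0$, choose $\Theta$ so that $\Theta P\Theta-sI$ lies in $\cS(G,L)$. Its least eigenvalue is $-s$, with multiplicity at least $k$. So this map of $(P,s)$ has fibres of dimension at most $n_0$, and its image has codimension at most $h_k-1$.
\end{proof}

\begin{lemma}\label{origin}
Fix $b\ge0$. Suppose that $G$ satisfies the conclusions of Lemma \ref{random} and that $N$ is large. Let $L$ be arbitrary, and consider a stratum of $\cS(G,L)$ of nullity $r$ and codimension $\nu\le b$. Let $J$ be the set of indices of the zero columns, which is constant on the stratum. Then
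\begin{equation}\label{zero}
\nu\ge|J\cap L|+\beta\sum_{u\in J}d(u)+h_{r-|J|}.
\end{equation}
\end{lemma}

\begin{proof}
The entries in the rows and columns of $J$ vanish on the stratum, so their coordinate directions are normal. In particular the vertices of $J$ have degree at most $b$. They are therefore light and pairwise non-adjacent, and these directions account for the first two terms of (\ref{zero}).

Fix $M$ in the stratum, and let $K'$ be the space of kernel vectors vanishing on $J$. It has dimension $r-|J|$, and $\pi(\cH(K'))$ is orthogonal to the directions just counted. It remains to show that $\pi$ is injective on $\cH(K')$.

Let $U$ be the support of a non-zero $x\in K'$. We claim that $U$ contains a heavy vertex, and that every heavy vertex has a neighbour in $U$. The set $U$ contains no isolated vertex of $G$, since such a vertex would belong to $J$. Put $T=\partial U$. By (\ref{countL}), $|T|\le\omega(U)+b$. By (b), independent sets have fewer than $N/40$ vertices, so $|T|\le N/30$. By (b) again, all components of $G-T$ except the largest have fewer than $N/100$ vertices in total. Let $R$ be their union with the isolated vertices of $G$ removed. As $U$ is a union of components of $G-T$, we have $\omega(U)\le|R|+1$, and hence
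\[
\partial R\subset T,\qquad|T|\le|R|+b+1 .
\]
Now (c) gives $|R|\le N^{2/3}$. Since $\theta\to\infty$, (f) shows that all vertices of $R$ are light, and that $|T\setminus\partial R|\le b+1$.

If $U\subset R$, then by (e) the columns of $M$ indexed by $U$ have disjoint supports. So $Mx=0$ would force $U\subset J$, which is impossible. Hence $U$ contains the largest component of $G-T$. This component contains a heavy vertex, because light vertices are non-adjacent. Moreover, all but at most $b+1$ vertices outside $U$ lie in the sets $\Gamma[v]$ with $v$ light. By (e), a heavy vertex has at most $b+8$ neighbours outside $U$. This proves the claim.

Suppose that $X\in\cH(K')$ is non-zero and $\pi(X)=0$. By the claim, a non-zero column of $X$ has a non-zero entry at a heavy vertex $u$. Since $X$ is self-adjoint, the column $Xe_u$ is non-zero. But this column vanishes at all neighbours of $u$, contrary to the claim.
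\end{proof}

\begin{theorem}\label{loops}
Fix $k\ge2$ and assume (\ref{range}).

\noindent(1) With high probability, if $d_1\ge k-1$, then $\gamma_k(G,L)=w_k$ for every $L\subset V$.

\noindent(2) Let $L$ be random with $Nq\to\infty$. With high probability, if $d_1\le k-2$, then $\gamma_k(G,L)\le w_k-\beta$.
\end{theorem}

\begin{proof}
Assume the conclusions of Lemma \ref{random}. The light vertices are independent, so most vertices are heavy. Thus the degree hypothesis of Proposition \ref{nonzero} holds for $G$ and for every $G-v$.

(1) By Theorem \ref{main} and Proposition \ref{nonzero}, non-zero eigenvalues contribute a set of codimension exactly $w_k$. Consider a stratum in $Z_k(G,L)$ of codimension $\nu\le w_k$. Apply Lemma \ref{origin}, and put $j=\min(|J|,k)$. Then
\[
\nu\ge\beta j(k-1)+h_{k-j}=h_k-j+\beta\binom j2\ge h_k-1=w_k .
\]
Hence $\gamma_k(G,L)=w_k$.

(2) Let $d(v)\le k-2$. We construct degenerate matrices forming a set of codimension at most
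\begin{equation}\label{target}
\beta d(v)+h_{k-1}\le w_k-\beta .
\end{equation}

Suppose that $v\in L$. Set the entries on the edges at $v$ equal to zero. Require the block on $V\setminus\{v\}$ to have an eigenvalue of multiplicity at least $k-1$, and set $M_{vv}$ equal to that eigenvalue. By Proposition \ref{nonzero}, the codimension is at most $\beta d(v)+w_{k-1}+1$, as in (\ref{target}).

Suppose that $v\notin L$. With high probability $|L|\ge k-1$. Let $F$ consist of the first $k-1$ elements of $L$. Given $L$, the graph $G-F$ is distributed as $G(N-k+1,p)$, so Lemma \ref{origin} applies to it with high probability. Also, the expected number of vertices which are isolated in $G-F$ but not in $G$ is at most $Nkp(1-p)^{N-k}=o(1)$. We assume that there are none.

In $\cS(G-F,L\setminus F)$, take a stratum which is open in the linear subspace $\{Me_v=0\}$. Its codimension is $\beta$ times the degree of $v$ in $G-F$, and $v\in J$. So (\ref{zero}) shows that the kernel is spanned by the $e_u$ with $u\in J$, and that every vertex of $J\setminus\{v\}$ is isolated in $G-F$, hence in $G$.

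Now add the vertices of $F$ one at a time, with zero entries towards $v$. Before the $i$-th step, the current matrix $M'$ has nullity $|J|+i-1$. The new off-diagonal column $\rho$ is automatically orthogonal to $e_u$ for $u\in J$. So at most $\beta(i-1)$ real linear conditions make it orthogonal to $\ker M'$, that is, of the form $\rho=M'y$. We then set the new diagonal entry equal to $y^*M'y$. This is one more condition, and it raises the nullity by one. After $k-1$ steps the nullity is at least $k$. The total codimension is at most $\beta d(v)+\sum_{i=1}^{k-1}(1+\beta(i-1))$, as in (\ref{target}).
\end{proof}

\begin{corollary}
Fix $k\ge2$. If $Np=\log N+(k-2)\log\log N+c+o(1)$ and $Nq\to\infty$, then
\[
\lim_{N\to\infty}\PP\bigl(\gamma_k(G,L)=w_k\bigr)=\exp\left(-\frac{e^{-c}}{(k-2)!}\right).
\]
If moreover $k=2$, $\beta=1$ and $q\to q_\infty$, then $\gamma_2(G,L)$ takes the values $0$, $1$, $2$ with limiting probabilities
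\[
1-(1+\mu)e^{-\mu},\qquad(1+\mu)e^{-\mu}-\exp(-e^{-c}),\qquad\exp(-e^{-c}),
\]
where $\mu=(1-q_\infty)e^{-c}$.
\end{corollary}

\begin{proof}
The first statement follows from Theorem \ref{loops} and the degree law under (\ref{window}) with $\ell=k-2$. For the second, $\gamma_2(G,L)=0$ means that the discriminant vanishes identically on $\cS(G,L)$. By \cite[Theorem 2.5]{S}, a matrix with independent continuous entries on any other pattern has a simple spectrum almost surely. So (\ref{shimura}) gives the first probability. The third has just been computed, and $\gamma_2(G,L)\le2$ with high probability by Theorem \ref{loops}.
\end{proof}

\section{Discussion}

With a free diagonal, the count of von Neumann and Wigner for multiplicity $k$ requires connectivity $\beta\binom k2$ in the worst case. On the random graphs considered here, minimum degree $k-1$ is enough. For larger $k$, up to $N^{1/10}$, the least codimension is attained by detaching vertices of smallest degree.

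Several problems remain. We have not tried to optimize the exponent $1/10$. With missing diagonal entries we treated only fixed $k$, and the necessity of $d_1\ge k-1$ was proved only when $Nq\to\infty$. Our method handles one multiple eigenvalue at a time, so the codimension of several simultaneous degeneracies is not determined. Finally, a codimension does not by itself determine the probability that $k$ eigenvalues fall in a short interval. It would be interesting to know whether connectivity $\beta\binom k2$ also forces the classical exponent of level repulsion.

\end{document}
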